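# On the Size of Graphical Models That Match Every Neuron of a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) associate with each sigmoid network an infinite Markov tree in which every variable has the activation of a neuron as its marginal. We determine how large a finite model must be to have this property up to error $\varepsilon$. Suppose the network has $d$ hidden layers and path norm $W$, and copies of a neuron share its bias. Then the minimum size of a model that works for all biases is $(1+o(1))W/(8\varepsilon)^d$. The lower bound holds for Markov networks with arbitrary graphs and potentials, and a centered version of the tree of Li et al. attains it. We then remove all parameter sharing. For almost every single network, a pairwise tree with freely fitted shape and parameters still needs order $\varepsilon^{-d}$ variables, provided couplings between copies of the same neuron are bounded above. An example shows that this proviso is necessary.

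## 1 Introduction

A hidden unit of a deep neural network (DNN) outputs a number, whereas a hidden variable of a probabilistic graphical model (PGM) has a distribution. Li et al. (2024) connect the two. They unroll a sigmoid DNN into a tree, recursively replace each parent by $L$ copies, and divide the weights by $L$. As $L\to\infty$, the marginal of every variable converges to the activation of its neuron (their Theorem 3.1). The likelihood gradient converges to the backpropagation gradient (their Theorem 3.2).

The first of these results gives the latent variables their meaning, but it is expensive. Accuracy $\varepsilon$ is reached with $L$ of order $1/\varepsilon$, so $d$ hidden layers use order $\varepsilon^{-d}$ variables. One might hope to do better by sharing copies, using higher-order potentials, or fitting a tree directly to the trained network. We show how little these changes can achieve.

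- **Sharing and higher-order potentials do not help.** If copies of a neuron share its bias, every Markov network that works for all biases needs $(1-o(1))W/(8\varepsilon)^d$ variables (Theorem 3.1).
- **A tree is optimal, including the constant.** It also reproduces the gradient to $O(\varepsilon^2)$ (Theorem 3.2).
- **Fitting a tree to one trained network does not lower the exponent.** This holds for almost all weights, under a cap on couplings between copies of the same neuron (Theorem 5.2). Without the cap there is a counterexample (Proposition 5.3).

The obstruction is that influence in a Markov network is reciprocal, while influence in a DNN runs one way. We measure the discrepancy by moving the biases around a closed loop. A trained network has no biases left to move, so most of our work goes into a rigidity theorem: a polynomial-size tree that matches one generic network also matches every network obtained by changing its biases.

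Several earlier works relate forward propagation to inference. Schlesinger (2017) and Shen and Cremers (2020) treat it as approximate inference in directed models and chain graphs. Goel et al. (2020) express the conditionals of restricted Boltzmann machines as two-layer networks. Suppressing feedback by scaling layers geometrically appears in Xie and Seung (2003). Moore (2025) uses such a scaling, with one spin per neuron, to reproduce the output signs of shallow networks, and observes that it distorts deeper activations. We know of no earlier size lower bound for matching all hidden marginals.

Our tools have their own history. The reciprocity identity is the classical Maxwell relation, and Saremi (2019) uses the same symmetry to restrict which DNNs can be gradient fields. Vlačić and Bölcskei (2019) use linear independence of neurons to prove identifiability. We need algebraic independence, which we obtain from the theorem of Ax (1971).

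## 2 Background: Faithful Models and Variable Elimination

A sigmoid network is a finite directed acyclic graph on a set $V$ of neurons. On input $x\in\mathbb R^n$ it computes

$$z_v=b_v+a_v\cdot x+\sum_{u}w_{uv}h_u,\qquad h_v=\sigma(z_v)=\frac1{1+e^{-z_v}}.$$

Here $w_{uv}\neq0$ exactly when $u\to v$ is an edge. Neurons without children are outputs. Let $d\ge1$ be the largest number of edges on a directed path in $V$; in a layered network this is the number of hidden layers. Put

$$W=\sum_{v_0\to\cdots\to v_d}\ \prod_{k=1}^d|w_{v_{k-1}v_k}|,\qquad w_*=\min_{u\to v}|w_{uv}|.$$

Thus $W$ is a path norm (Neyshabur et al., 2015) that omits the input weights.

A *model* is a conditional distribution of binary variables $s_1,\dots,s_N\in\{0,1\}$ given $x$. Each variable has a label $\ell(i)\in V$ and is called a copy of that neuron. Neuron $v$ has $N_v\ge1$ copies. Observed inputs are not counted in $N$. The model is **$\varepsilon$-faithful** at $(x,b)$ if

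$$|P(s_i=1\mid x)-h_{\ell(i)}(x;b)|\le\varepsilon\quad\text{for every }i.$$

This is the conclusion of Theorem 3.1 of Li et al. at finite accuracy. We consider two classes of models, and their construction belongs to both.

A **tied model** is a family indexed by the biases,

$$P_b(s\mid x)\propto\mu_x(s)\exp\Big(\sum_i b_{\ell(i)}s_i\Big),\tag{1}$$

where $\mu_x\ge0$ is any nonzero function that does not depend on $b$. It may contain potentials of any order on any graph. It may also come from summing out further variables, which we neither count nor require to match anything.

A **tree model** has the form

$$P(s\mid x)\propto\exp\Big(\sum_i f_i(x)s_i+\sum_{ij\in E}J_{ij}s_is_j\Big),\tag{2}$$

where $E$ is a forest, the fields $f_i$ are affine in $x$, and the couplings $J_{ij}$ are real constants. None of these need resemble the graph or parameters of the DNN.

In a tree model write $p_i=P(s_i=1\mid x)$. Let $F_{i\to j}$ be the log-odds of $s_i$ after the edge $ij$ is deleted. Variable elimination gives

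$$M_{j\to i}=\log\frac{1+e^{F_{j\to i}+J_{ij}}}{1+e^{F_{j\to i}}},\qquad 
\operatorname{logit}p_i=f_i+\sum_{k\sim i}M_{k\to i}=F_{i\to j}+M_{j\to i}.\tag{3}$$

In particular, $|M_{j\to i}|\le|J_{ij}|$. Conditioning on $s_j$ gives

$$p_i=(1-p_j)\,\sigma(F_{i\to j})+p_j\,\sigma(F_{i\to j}+J_{ij}).\tag{4}$$

## 3 The Construction of a Smallest Faithful PGM

We first explain why many copies are needed. In a tied model, let $m_v$ be the average marginal of the copies of $v$. The derivative of the log-partition function in $b_v$ is $N_vm_v$. Hence

$$N_u\frac{\partial m_u}{\partial b_v}=N_v\frac{\partial m_v}{\partial b_u}.$$

For an edge $u\to v$, the DNN requires $v$ to respond to $b_u$ and requires $u$ to ignore $b_v$. Both can nearly hold only if $N_u\gg N_v$. Faithfulness controls values and not derivatives, so the proof in Appendix A uses an integrated form of this identity.

**Theorem 3.1 (Counting Copies).** *Let $0<\varepsilon<1$ satisfy*

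$$\rho:=4\varepsilon+\varepsilon^{2/3}\Big(\frac1{12}+\frac{8\log(1/\varepsilon)+4}{w_*}\Big)\le\frac14.$$

*Suppose a tied model is $\varepsilon$-faithful at one input $x$ for all $b\in\mathbb R^V$. Then*

$$N_u\ge\frac{1-\rho}{8\varepsilon}\sum_v|w_{uv}|N_v\quad\text{for all }u,\qquad\text{and hence}\qquad N\ge W\Big(\frac{1-\rho}{8\varepsilon}\Big)^d.$$

Two changes to the tree of Li et al. make it meet this bound. The number of copies on an edge should be proportional to its weight, and the edge potential should be centered.

a. Create one root for each output neuron.

b. For each copy $i$ of a neuron $v$ and each edge $u\to v$, attach to $i$ a set of $L_{uv}=\lceil(1+\sqrt\varepsilon)|w_{uv}|/(8\varepsilon)\rceil$ new copies of $u$. Continue recursively.

c. Give each copy $i$ of $v$ the potential $\exp((b_v+a_v\cdot x)s_i)$.

d. For a copy $j$ of $u$ attached to a copy $i$ of $v$, use the edge potential $\exp(J(s_i-\tfrac12)s_j)$, where $J=w_{uv}/L_{uv}$.

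With centering, $s_i$ shifts the log-odds of $s_j$ by $\pm J/2$. This moves its probability by at most $|J|/8$, which is the source of the constant $8$. Appendix B proves the following.

**Theorem 3.2 (An Optimal Tree).** *Fix the weights. For all small $\varepsilon$, this tied tree model is $\varepsilon$-faithful at every $(x,b)$ and has $(1+o(1))W/(8\varepsilon)^d$ variables. With the numbers $L_{uv}$ held fixed, the gradient in $(a,b,w)$ of the negative log-likelihood of its roots is within $O(\varepsilon^2)$ of the DNN's cross-entropy gradient, uniformly for bounded $x$.*

## 4 Implications and Extensions

Unrolling a DNN into a tree looks wasteful, since it duplicates every shared parent. Theorem 3.1 shows that this cost is unavoidable. Take $d$ fully connected hidden layers of width $k$, one output, and weights $\pm1$. Once $\varepsilon$ is below an absolute constant, every tied model that is faithful for all biases has at least $(3k/(32\varepsilon))^d$ variables. A shared copy receives feedback from all the variables it serves, and this cancels the saving.

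The theorem also limits reasoning from outputs back to hidden units, one of the uses proposed by Li et al. For evidence $y$ at output variables, differentiating (1) gives

$$\frac1{N_u}\sum_{\ell(i)=u}\big[P_b(s_i=1\mid x,y)-P_b(s_i=1\mid x)\big]=\frac1{N_u}\frac{\partial\log P_b(y\mid x)}{\partial b_u}.$$

If the model approximates the DNN's gradient, the derivative on the right stays bounded. If a path of $k$ edges starts at $u$, then $N_u=\Omega(\varepsilon^{-k})$. So in any tied model with both properties, observing the output changes the average marginal of $u$ by only $O(\varepsilon^k)$.

Directed models escape the bound. Take a Bayesian network with $L$ copies per neuron, in which copies of $v$ are independently true with probability $\sigma(b_v+a_v\cdot x+\sum_uw_{uv}\bar s_u)$. Here $\bar s_u$ is the average of the copies of $u$. The conditional variance of $\bar s_v$ is at most $1/(4L)$, so induction gives $\mathbb E(\bar s_v-h_v)^2=O(1/L)$. A second induction using Taylor's theorem gives $\mathbb E\bar s_v-h_v=O(1/L)$. Thus $O(1/\varepsilon)$ variables suffice for any fixed weights, at any depth. This model is not of the form (1), because its local normalizers depend on $b$.

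The directed and undirected readings must therefore be kept apart, although Theorem A.1 of Li et al. identifies them on trees. For a single edge of weight $w$ with no biases, the parent has marginal $1/2$ in the first and $(1+e^w)/(3+e^w)$ in the second. The proofs of their two main theorems use the undirected model, which is the one studied here.

## 5 Application of the Theory: A Lower Bound for a Single Trained Network

To interpret a trained DNN, we only need a model for its final parameters, and we may fit each field and coupling separately. Theorem 3.1 does not directly apply to this setting.

Call the network **generic** if the incoming weight vectors $\big(a_v,(w_{uv})_{u\in V}\big)$, for $v\in V$, are linearly independent over $\mathbb Q$. On any architecture in which each neuron has an incoming connection, this excludes only countably many hyperplanes of weights. There is no condition on the biases.

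Say that a tree model has **cap $B$** if $J_{ij}\le B$ on every edge with $\ell(i)=\ell(j)$. All other couplings and all fields are unrestricted. The condition is vacuous for the tree of Li et al. and for that of Section 3, since neither joins two copies of the same neuron.

**Theorem 5.1 (Rigidity).** *Fix a generic network with biases $b$, a set $X\subseteq\mathbb R^n$ with nonempty interior, and constants $A\ge1$ and $B$. There are $x_0\in X$ and $C,\varepsilon_0>0$ with the following property. Let $\varepsilon<\varepsilon_0$, and let a tree model with cap $B$ and $N\le\varepsilon^{-A}$ be $\varepsilon$-faithful at $(x,b)$ for all $x\in X$. Then, for every $b'\in\mathbb R^V$, adding $b'_{\ell(i)}-b_{\ell(i)}$ to each field $f_i$ gives a model that is $C\varepsilon$-faithful at $(x_0,b')$.*

The proof is in Appendix C. As the input moves along a segment, the activations trace a curve on which no nonzero polynomial vanishes. We show that faithfulness forces all couplings to be polynomially small in $\varepsilon$. The error at each variable is then close to a polynomial of bounded degree in the input and activations. Such a polynomial, being small on the curve, is small on the whole cube of activation vectors. Changing the biases only moves us to another point of that cube.

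**Theorem 5.2 (One Trained Network).** *Fix a generic network, a set $X$ with nonempty interior, and a cap $B$. The smallest tree model with cap $B$ that is $\varepsilon$-faithful throughout $X$ has $\Theta(\varepsilon^{-d})$ variables as $\varepsilon\to0$.*

*Proof.* Theorem 3.2 gives the upper bound. For the lower bound we may assume $N\le\varepsilon^{-d}$. Theorem 5.1 with $A=d$ gives a tied model on the same variables that is $C\varepsilon$-faithful at $x_0$ for all biases. For small $\varepsilon$, Theorem 3.1 gives $N\ge W(3/(32C\varepsilon))^d$. ∎

The theorem applies even to a scalar input confined to a short interval. It does need the cap. Two almost perfectly coupled copies of a neuron can encode new functions of $x$ in their rare disagreements, and Appendix D turns this into the following example.

**Proposition 5.3 (The Cap Is Necessary).** *For every $d$, consider the generic chain $z_0=x$, $z_v=h_{v-1}$ for $1\le v\le d$. There is an interval $X$ of positive length on which this network has $\varepsilon$-faithful tree models with $O(\varepsilon^{-2})$ variables.*

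## 6 Conclusion, Limitations, and Future Work

When every variable must match its neuron, the growth of the tree of Li et al. is optimal in two senses. Among tied Markov networks, a centered version has asymptotically minimum size. Among capped trees fitted to one generic network, the exponent $d$ cannot be lowered.

Our bounds concern binary variables and sigmoid activations, and they do not apply when only the output must be matched. The constant in Theorem 5.2 is not explicit. For a single trained network, we leave open the minimum size of pairwise models with cycles, and of trees without a cap.

## Appendix A: A Proof Using Reciprocity

We prove Theorem 3.1. Fix $x$. The form $\sum_vN_vm_v\,db_v$ is the differential of the log-partition function, so its integral around any closed curve is zero. Since $|m_v-h_v|\le\varepsilon$,

$$\Big|\oint\sum_vN_vh_v\,db_v\Big|\le\varepsilon\sum_vN_v\oint|db_v|.$$

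Every $z\in\mathbb R^V$ is realized by the biases $b_v=z_v-a_v\cdot x-\sum_tw_{tv}\sigma(z_t)$. We may therefore specify the curve in the coordinates $z$, with $db_v=dz_v-\sum_tw_{tv}\,dh_t$. The forms $h_v\,dz_v$ are exact. Writing $S_t=\sum_v|w_{tv}|N_v$, we obtain

$$\Big|\sum_{t\to v}N_vw_{tv}\oint h_v\,dh_t\Big|\le\varepsilon\Big(\sum_vN_v\oint|dz_v|+\sum_tS_t\oint|dh_t|\Big).\tag{A.1}$$

We show that $8\varepsilon N_u\ge(1-\rho)S_u$ by induction backward from the outputs, where $S_u=0$. Suppose it holds for every child $v$ of $u$. The condition $\rho\le1/4$ implies $\varepsilon\le1/16$, so $S_v\le N_v$ for each child. Also $\sum_{v:u\to v}N_v\le S_u/w_*$.

Let $(\alpha,\beta)$ traverse the boundary of $[-\tau,\tau]\times[-T,T]$. Set $z_u=\alpha$, set $z_v=\operatorname{sgn}(w_{uv})\beta$ for the children of $u$, and set all other coordinates to zero.

An integral $\oint h_v\,dh_t$ vanishes if one of the two functions is constant or if both depend only on $\beta$. By acyclicity, no edge runs from a child of $u$ to $u$. So only edges leaving $u$ contribute to the left side of (A.1), and their contributions have the same sign. Using $\sigma(y)-\sigma(-y)=\tanh(y/2)$, we get

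$$S_u\tanh\frac\tau2\tanh\frac T2\le\varepsilon\Big(4\tau N_u+2S_u\tanh\frac\tau2+(4T+2)\frac{S_u}{w_*}\Big).$$

Choose $T=\log(1/\varepsilon)$ and $\tau=\varepsilon^{1/3}$. Then $\tanh(T/2)\ge1-2\varepsilon$ and $\tanh(\tau/2)\ge\frac\tau2(1-\tau^2/12)$. Rearranging gives

$$8\varepsilon N_u\ge S_u\Big[\Big(1-\frac{\tau^2}{12}\Big)(1-4\varepsilon)-\frac{(8T+4)\varepsilon}{\tau w_*}\Big]\ge(1-\rho)S_u.$$

This completes the induction. Substituting the inequality $d$ times into $N=\sum_uN_u$ and using $N_v\ge1$ gives the bound on $N$. ∎

## Appendix B: A Proof of the Marginals and the Gradient

We prove Theorem 3.2. Let $F_v$ be the log-odds of a copy of $v$ in its own subtree, omitting the potential that attaches it to the rest of the tree. Summing out an attached copy of $u$ contributes

$$\log\frac{1+e^{F_u+J/2}}{1+e^{F_u-J/2}}=J\int_{-1/2}^{1/2}\sigma(F_u+\tau J)\,d\tau.\tag{B.1}$$

Therefore

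$$F_v=b_v+a_v\cdot x+\sum_{u\to v}g_{L_{uv}}(w_{uv},F_u),\qquad g_L(w,F)=w\int_{-1/2}^{1/2}\sigma(F+\tau w/L)\,d\tau.$$

The derivatives of $\sigma$ are bounded and $\int_{-1/2}^{1/2}\tau\,d\tau=0$. By Taylor's theorem, $g_L(w,F)-w\sigma(F)$ and its first partial derivatives are $O(L^{-2})$, uniformly in $F$ for bounded $w$.

Induction along the network gives $F_v=z_v+O(\varepsilon^2)$, uniformly in $x$ and $b$. By the chain rule, the same estimate holds for parameter derivatives when $x$ is bounded. The roots are independent with log-odds $F_v$, so the gradient claim follows. The root marginals have error $O(\varepsilon^2)$.

Given the variable to which it is attached, a non-root copy of $u$ is true with probability $\sigma(F_u\pm J/2)$. Since $\sigma'\le1/4$, its marginal has error at most

$$\frac{|J|}8+O(\varepsilon^2)\le\frac{\varepsilon}{1+\sqrt\varepsilon}+O(\varepsilon^2)\le\varepsilon$$

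for small $\varepsilon$.

Finally, $N$ is the sum of $\prod L_{uv}$ over all directed paths that end at an output. Paths with $d$ edges contribute $(1+o(1))W/(8\varepsilon)^d$, and shorter paths contribute $O(\varepsilon^{1-d})$. ∎

## Appendix C: A Proof of Rigidity

Throughout this appendix, the model satisfies the hypotheses of Theorem 5.1. Constants, and the meaning of "small $\varepsilon$", may depend on the network, $X$, $A$, $B$, and the parameters of the lemma in question. They never depend on the model.

### C.1 The curve of activations

We use one external result, the one-variable case of Theorem 3 of Ax (1971).

**Ax's theorem.** *Let $g_1,\dots,g_k$ be analytic functions on an interval, no nontrivial rational linear combination of which is constant. Then $\mathbb C(g_1,\dots,g_k,e^{g_1},\dots,e^{g_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.*

**Lemma C.1.** *There is a segment $x(t)=x_0+tx_1$, $t\in[-1,1]$, in $X$ along which the following hold.*

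*(a) The functions $t$ and $h_v$, $v\in V$, are algebraically independent over $\mathbb C$.*

*(b) If $g$ is a polynomial in $(t,h)$ and $e^g$ is algebraic over $\mathbb C(t,h)$, then $g=\theta\cdot z+\mathrm{const}$ for some $\theta\in\mathbb Q^V$.*

*(c) The functions $h_u-h_v$ for $u\ne v$, and $h_u+h_v-1$ for all $u,v$, have no zeros.*

*Proof.* There are countably many nonzero rational combinations of the $a_v$. Choose a segment in $X$ whose direction $x_1$ is orthogonal to none of them.

Number the neurons in topological order, and suppose $t,h_1,\dots,h_{k-1}$ are algebraically independent. The functions $z_1,\dots,z_k$ are affine in these. If a rational combination $\sum_{v\le k}\theta_vz_v$ is constant, comparing coefficients gives $x_1\cdot\sum\theta_va_v=0$ and $\sum_v\theta_vw_{uv}=0$ for all $u$. The choice of $x_1$ gives $\sum\theta_va_v=0$, and genericity then gives $\theta=0$.

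Since $e^{z_v}=h_v/(1-h_v)$, Ax's theorem shows that $\mathbb C(t,h_1,\dots,h_k)$ has transcendence degree $k+1$. This proves (a) by induction.

If (b) failed, Ax's theorem applied to $g$ and the $z_v$ would give transcendence degree $|V|+2$ inside an algebraic extension of $\mathbb C(t,h)$, which is impossible.

By (a), none of the analytic functions in (c) vanishes identically. Pass to a subsegment that avoids their zeros. ∎

From now on, all fields, marginals and messages are functions of $t\in[-1,1]$. Let $\mathcal P_D\subset C[-1,1]$ consist of the real polynomials of degree at most $D$ in $(t,h(t))$. Distances in $C[-1,1]$ are uniform. Every $f_i$ and $z_v$ belongs to $\mathcal P_1$.

Let $\Delta_R\subset\mathbb C^{1+|V|}$ be the closed polydisc of radius $R$ about the origin, and let $K=\{(t,h(t))\}\subset\Delta_1$. Write $\|\cdot\|_R$ and $\|\cdot\|_K$ for the supremum norms on these sets. "Holomorphic on $\Delta_R$" means holomorphic on a neighborhood of it.

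**Lemma C.2.** *Let $G$ be the sum of an affine function and a holomorphic function of modulus at most $U$ on $\Delta_R$. Let $D\ge1$ and $1\le R'\le R/2$. The Taylor polynomial $P$ of $G$ of degree $D$ satisfies $\|G-P\|_{R'}\le U(R'/R)^D$. Moreover,*

$$\|G\|_{R'}\le C_D\,(R')^D\big(\|G\|_K+UR^{-D}\big).$$

*Proof.* For $k\ge2$, Cauchy's estimate on complex lines through the origin bounds the homogeneous part of $G$ of degree $k$ by $U(R'/R)^k$ on $\Delta_{R'}$. Summing over $k>D$ gives the first claim. Its case $R'=1$ gives $\|P\|_K\le\|G\|_K+UR^{-D}$.

By Lemma C.1(a), $\|\cdot\|_K$ is a norm on the finite-dimensional space of polynomials of degree at most $D$. It therefore bounds the sum of the moduli of the coefficients, up to a constant. Hence $\|P\|_{R'}\le C_D(R')^D\|P\|_K$, and the second claim follows after enlarging $C_D$. ∎

### C.2 Extending messages off the curve

Root each component of the forest arbitrarily. A non-root node $j$ has one *upper* neighbor, in the direction of the root. Write $J_j$ for the coupling to that neighbor and $M_j$ for the message sent to it. All other neighbors of a node are *lower* neighbors.

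We now replace the activations by independent variables $\xi_v$. Put $Z_v(t,\xi)=b_v+a_v\cdot x(t)+\sum_uw_{uv}\xi_u$. Working up from the leaves, and using the principal logarithm, define

$$\delta_i=f_i-Z_{\ell(i)}+\sum_{j\text{ lower neighbor of }i}\widehat M_j,\qquad
\widehat M_j=\log\Big(1+\frac{(e^{J_j}-1)\,\xi_{\ell(j)}e^{\delta_j}}{1+\xi_{\ell(j)}(e^{\delta_j}-1)}\Big).\tag{C.1}$$

To interpret these functions, take real $t$ and $\xi=h(x(t);b')$. Then $\operatorname{logit}\xi_v=Z_v+b'_v-b_v$. Induction using (3) shows that, in the shifted model of Theorem 5.1:

- $\operatorname{logit}\xi_{\ell(i)}+\delta_i$ is the log-odds of $s_i$ with its upper edge, if any, deleted;
- $\widehat M_j$ is the upward message from $j$.

The points of $K$ correspond to $b'=b$.

We use a variant of the Horton–Strahler number to control the number of induction stages. Given $Q>1$, assign *$Q$-rank* 1 to nodes without lower neighbors. If the largest rank among the lower neighbors of $i$ is $r$, give $i$ rank $r+1$ when at least $Q$ of them have rank $r$, and rank $r$ otherwise. Each node has fewer than $Q$ lower neighbors of its own rank and none of higher rank. By induction, a node of rank $r$ has at least $Q^{r-1}$ nodes in its subtree.

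Call a non-root node *$\eta$-weak* if its upper edge and all edges in its subtree have $|J|\le\eta$.

**Lemma C.3.** *For every $\beta\in(0,1]$ there are $\gamma>0$ and an integer $D(\beta)\ge1$ such that the following holds for small $\varepsilon$. If $j$ is $\varepsilon^\beta$-weak, then $\widehat M_j$ is holomorphic with modulus at most $1$ on $\Delta_{\varepsilon^{-\gamma}}$, and $M_j$ is within $\varepsilon^{A+1}$ of $\mathcal P_{D(\beta)}$.*

*Proof.* Put $\eta=\varepsilon^\beta$. Use $Q$-ranks with $Q=\eta^{-1/4}$, so all ranks are at most $1+4A/\beta$. Define

$$\gamma_0=\frac18,\qquad D_r=\Big\lceil\frac{1+A/\beta}{\gamma_{r-1}}\Big\rceil,\qquad\gamma_r=\frac1{8D_r},\qquad R_r=\eta^{-\gamma_r}.$$

For these finitely many ranks and small $\varepsilon$,

$$1\le R_r\le R_{r-1}/2,\qquad R_r^{D_r}=\eta^{-1/8},\qquad NR_{r-1}^{-D_r}\le\eta.$$

We claim that, for an $\eta$-weak node $j$ of rank $r$, both functions in (C.1) are holomorphic on $\Delta_{R_r}$, with

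$$\|\delta_j\|_{R_r}\le\eta^{1/2},\qquad\|\widehat M_j\|_{R_r}\le4\eta^{7/8}.\tag{C.2}$$

The assertion for $\widehat M_j$ follows from that for $\delta_j$. Indeed, $|\xi_{\ell(j)}|\le\eta^{-1/8}$, so the denominator in (C.1) is $1+O(\eta^{3/8})$ and the fraction has modulus at most $2\eta^{7/8}$.

Assume (C.2) for the lower neighbors of $j$. Write $\delta_j=G+H$, where $H$ is the sum of the messages from lower neighbors of rank $r$. There are fewer than $\eta^{-1/4}$ such messages, and on $K$ each has modulus at most $\eta$. Thus

$$\|H\|_{R_r}\le4\eta^{5/8},\qquad\|H\|_K\le\eta^{3/4}.$$

Faithfulness and (3) give $\|\delta_j\|_K\le|J_j|+O(\varepsilon)=O(\eta)$. Hence $\|G\|_K\le2\eta^{3/4}$.

The function $G$ is affine plus at most $N$ messages of smaller rank. Each of these is holomorphic and bounded by $1$ on $\Delta_{R_{r-1}}$. Lemma C.2 with degree $D_r$ gives

$$\|G\|_{R_r}\le C_{D_r}\,\eta^{-1/8}(2\eta^{3/4}+\eta).$$

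So $\|\delta_j\|_{R_r}\le(3C_{D_r}+4)\eta^{5/8}\le\eta^{1/2}$ for small $\varepsilon$. This proves (C.2).

Take $\gamma=\beta\min_r\gamma_r$ and $D(\beta)=\lceil(A+1)/\gamma\rceil$. The polynomial approximation follows from the first claim of Lemma C.2 with $R'=1$, on taking real parts. ∎

### C.3 All couplings are small

For $p,q\in(0,1)$, let $F$ be the unique solution of $p=(1-q)\sigma(F)+q\sigma(F+J)$, and set

$$\Phi(J,p,q)=\operatorname{logit}p-F.$$

The implicit function theorem shows that $\Phi$ is real analytic. By (3) and (4), $M_{j\to i}=\Phi(J_{ij},p_i,p_j)$.

The next lemma shows that small messages cannot cancel one another modulo polynomials of bounded degree. It expands in the coupling at fixed marginals, as in Plefka (1982), starting from the quadratic equation for a pair marginal (see Welling and Teh, 2001).

**Lemma C.4.** *For every $D$ there are an even $k$, a number $J_0\in(0,1]$, and a bounded linear functional $\Lambda$ on $C[-1,1]$ that vanishes on $\mathcal P_D$ and satisfies*

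$$\Lambda\big[\Phi(J,h_v,h_u)\big]\ge J^k/2\qquad\text{for all }u,v\in V\text{ and }|J|\le J_0.$$

*Proof.* Consider the distribution $Z^{-1}\exp(Fs+F's'+Jss')$ on two bits, with $F,F'$ chosen to give marginals $p,q$. Let $\pi=P(s=s'=1)$, viewed as a function of $(J,p,q)$. The differential of $\log Z-Fp-F'q$ is $\pi\,dJ-F\,dp-F'\,dq$. Equality of mixed partial derivatives gives $\partial_J\Phi=\partial_p\pi$.

The odds ratio of the two bits is $e^J$, which is equivalent to

$$\pi=pq+(e^J-1)(p-\pi)(q-\pi).$$

Write $\pi=\sum_{k\ge0}\pi_kJ^k$, with $\pi_0=pq$. Comparing coefficients shows inductively that $\pi_k$ is a polynomial of degree $2k+2$ with top homogeneous part $c_k(pq)^{k+1}$. Here $c_0=1$ and $c_k=\sum_{i+j=k-1}c_ic_j\ge1$.

Since $\Phi(0,p,q)=0$, we have $\Phi=\sum_{k\ge1}\phi_kJ^k$ near $J=0$, where

$$\phi_k=\frac{\partial_p\pi_{k-1}}k=c_{k-1}\,p^{k-1}q^k+(\text{terms of degree less than }2k-1).$$

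Choose an even $k$ with $2k-1>D$. On $\mathcal P_{2k-1}$, let $\Lambda$ be the sum of the coefficients of the monomials of degree exactly $2k-1$. This is well defined by Lemma C.1(a). Extend it to $C[-1,1]$ by the Hahn–Banach theorem.

Then $\Lambda$ vanishes on $\mathcal P_D$ and on $\phi_j(h_v,h_u)$ for $j<k$. It takes the value $c_{k-1}$ on $\phi_k(h_v,h_u)$, including when $u=v$. The activations stay in a compact subset of $(0,1)$, so Taylor's theorem gives

$$\Lambda[\Phi(J,h_v,h_u)]=c_{k-1}J^k+O(|J|^{k+1}).$$

A sufficiently small $J_0$ completes the proof. ∎

Large couplings require a different argument. This is the only place where the cap is used.

**Lemma C.5.** *Fix $D$ and $J_0>0$. For small $\varepsilon$, if $F_{i\to j}$ is within $\varepsilon$ of $\mathcal P_D$, then $|J_{ij}|\le J_0$.*

*Proof.* Suppose there are counterexamples with $\varepsilon\to0$. Pass to a subsequence along which $v=\ell(i)$ and $u=\ell(j)$ are fixed and $J=J_{ij}$ tends to some $J_\infty\in[-\infty,\infty]\setminus\{0\}$. By the cap, $J_\infty=+\infty$ is possible only if $u\ne v$.

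Write $F=F_{i\to j}$, $p=p_i$ and $q=p_j$, so that $p\to h_v$ and $q\to h_u$ uniformly. We first show that one of $F$ and $F+J$ stays uniformly bounded. If $J_\infty$ is finite, this follows from $|F-\operatorname{logit}p|\le|J|$. Otherwise, by Lemma C.1(c), one of the following cases holds on the whole segment. In each case the bound follows from (4).

| $J_\infty$ | Case | Bound |
|---|---|---|
| $+\infty$ | $h_v>h_u$ | $p-q\le\sigma(F)\le p$ |
| $+\infty$ | $h_v<h_u$ | $p\le\sigma(F+J)\le p/q$ |
| $-\infty$ | $h_u+h_v<1$ | $p\le\sigma(F)\le p/(1-q)$ |
| $-\infty$ | $h_u+h_v>1$ | $p+q-1\le\sigma(F+J)\le p$ |

Each bound keeps the middle term in a compact subset of $(0,1)$, as required.

The space $\mathcal P_D$ is finite-dimensional and contains the constants. So a subsequence of the bounded functions converges uniformly to some $g\in\mathcal P_D$. In the limit, (4) becomes

$$h_v=(1-h_u)\,\sigma(g+\kappa_0)+h_u\,\sigma(g+\kappa_1),\tag{C.3}$$

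where $(\kappa_0,\kappa_1)$ is $(0,J_\infty)$ or $(-J_\infty,0)$. We use $\sigma(-\infty)=0$ and $\sigma(\infty)=1$.

If $J_\infty$ is infinite, (C.3) expresses $e^g$ rationally in $h$. If it is finite, (C.3) gives a quadratic equation for $e^g$ with nonzero leading coefficient $e^{\kappa_0+\kappa_1}(h_v-1)$. In both cases Lemma C.1(b) applies. Absorbing the constant, we may assume $g=\theta\cdot z$ with $\theta$ rational. We still have $\kappa_0\ne\kappa_1$, and at least one of them is finite.

Let $m$ be a common denominator of the entries of $\theta$. Equation (C.3) is a rational identity in the functions $e^{z_{v'}/m}$, $v'\in V$. These are algebraically independent by Lemma C.1(a). Therefore

$$\sigma(z_v)=(1-\sigma(z_u))\,\sigma(\theta\cdot z+\kappa_0)+\sigma(z_u)\,\sigma(\theta\cdot z+\kappa_1)\quad\text{for all }z\in\mathbb R^V.$$

At $z=0$ this reads $\sigma(\kappa_0)+\sigma(\kappa_1)=1$. Hence $\kappa_1=-\kappa_0$ and both are finite. The identity places $z_v$ between $\theta\cdot z+\kappa_0$ and $\theta\cdot z+\kappa_1$. The linear function $\theta\cdot z-z_v$ is thus bounded, so it is zero.

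Finally, set $z_u=z_v=\tau$, divide by $e^\tau$, and let $\tau\to-\infty$. We obtain $e^{\kappa_0}=1$. Thus $\kappa_0=\kappa_1=0$, a contradiction. ∎

**Lemma C.6.** *There is $\beta\in(0,1]$ such that, for small $\varepsilon$, every edge has $|J_{ij}|\le\varepsilon^\beta$.*

*Proof.* Use $Q$-ranks with $Q=\varepsilon^{-1/2}$, so all ranks are at most $2A+1$. Starting from $\beta_0=1$, we find constants $\beta_r>0$ such that every non-root node of rank at most $r$ is $\varepsilon^{\beta_r}$-weak.

Given $\beta_{r-1}$, put $D=D(\beta_{r-1})$ and take $k,J_0,\Lambda$ from Lemma C.4. Set

$$\beta_r=\min\{\beta_{r-1},\,1/(4k)\}.$$

Treat the non-root nodes $i$ of rank $r$ from the bottom up. The lower neighbors of $i$ are already $\varepsilon^{\beta_r}$-weak, so it remains to bound $J_i$.

With the upper edge of $i$ deleted, its log-odds is $f_i$ plus the messages from its lower neighbors. By Lemma C.3, this is within $N\varepsilon^{A+1}\le\varepsilon$ of $\mathcal P_{D(\beta_r)}$. Lemma C.5, applied with degree $D(\beta_r)$, gives $|J_i|\le J_0$.

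Let $S$ consist of the upper neighbor of $i$ and its lower neighbors of rank $r$. Then $|S|\le\varepsilon^{-1/2}+1$, and $|J_{ij}|\le J_0$ for all $j\in S$ when $\varepsilon$ is small. By (3),

$$\sum_{j\in S}\Phi(J_{ij},p_i,p_j)=\operatorname{logit}p_i-f_i-\sum_{j\sim i,\ j\notin S}M_j.$$

The neighbors outside $S$ are $\varepsilon^{\beta_{r-1}}$-weak. By Lemma C.3 and faithfulness, the right side is within $O(\varepsilon)$ of $\mathcal P_D$. On the left, replacing the marginals by activations changes each term by $O(\varepsilon)$, since $\Phi$ is Lipschitz on compact sets. Applying $\Lambda$ gives

$$\frac12\sum_{j\in S}J_{ij}^k\le O(\varepsilon^{1/2}).$$

The implied constant does not depend on $i$. Since $k$ is even, $|J_i|=O(\varepsilon^{1/(2k)})\le\varepsilon^{\beta_r}$ for small $\varepsilon$. This completes the induction. Every edge is the upper edge of some node, so $\beta=\beta_{\lfloor2A+1\rfloor}$ works. ∎

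### C.4 Proof of Theorem 5.1

Fix a node $i$ and make it the root of its component. By Lemma C.6, all its neighbors are $\varepsilon^\beta$-weak. By Lemma C.3, $\delta_i$ is an affine function plus a holomorphic function bounded by $N$ on $\Delta_{\varepsilon^{-\gamma}}$.

On $K$ we have $\delta_i=\operatorname{logit}p_i-z_{\ell(i)}=O(\varepsilon)$. Apply Lemma C.2 with $R'=1$ and a fixed degree $D\ge(A+1)/\gamma$. This gives

$$\|\delta_i\|_1\le C_D\big(O(\varepsilon)+N\varepsilon^{\gamma D}\big)=O(\varepsilon).$$

For every $b'$, the point $(0,h(x_0;b'))$ lies in $\Delta_1$. At that point, $\delta_i$ is the difference between the log-odds of $s_i$ in the shifted model and $z_{\ell(i)}(x_0;b')$. Since $\sigma$ is Lipschitz, the marginal has error $O(\varepsilon)$, uniformly in $i$ and $b'$. ∎

## Appendix D: A Small Tree Without a Cap

We prove Proposition 5.3. It suffices to achieve error $O(\varepsilon)$, since we can then rescale $\varepsilon$. Represent neuron $0$ by an isolated variable with field $x$. For each $v\ge1$ we build a tree whose root is a copy of $v$ and whose other variables are copies of neuron $0$.

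Put $\omega=e^x$. Each $z_v$ with $v\ge1$ is holomorphic in $\omega$ near $0$, and $\sigma'(x)=\omega/(1+\omega)^2$. For sufficiently small $\lambda>0$ we therefore have, on $X=[\log\lambda-1,\log\lambda]$,

$$z_v=z_v|_{\omega=0}+\sigma'(x)\sum_{k\ge0}c_kg_k(x),\qquad g_k(x)=(e^x/\lambda)^k\in(0,1],\qquad|c_k|\le C2^{-k}.$$

Give the root the constant field $z_v|_{\omega=0}$. We produce the other terms with gadgets of three variables $j,j',j''$.

Let $\varphi=\log(\varepsilon g_k)$, which is affine in $x$. Choose a constant $\Gamma$ so large that $e^{-\varphi-\Gamma}\le\varepsilon^2$ on $X$. Join $j$ to $j'$ with coupling $\Gamma$, and give them fields $x-\varphi-\Gamma$ and $\varphi$ respectively. The states $(s_j,s_{j'})=(0,0),(0,1),(1,1),(1,0)$ then have weights

$$1,\qquad\varepsilon g_k,\qquad e^x,\qquad e^{x-\varphi-\Gamma}.$$

Given either value of $s_j$, the two variables disagree with probability at most $\varepsilon$. Summing out $j'$ leaves $j$ with log-odds $x-\varepsilon g_k+O(\varepsilon^2)$.

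Give $j''$ the field $x$. Attach $j''$ and $j$ to the root using the centered potentials of Section 3, with couplings $J$ and $-J$ respectively, where $|J|\le\varepsilon$. All three variables have marginal $h_0+O(\varepsilon)$. By (B.1), the gadget adds to the root's log-odds

$$J\int_{-1/2}^{1/2}\big[\sigma(x+\tau J)-\sigma(x-\varepsilon g_k+O(\varepsilon^2)+\tau J)\big]\,d\tau=J\varepsilon\,g_k\,\sigma'(x)+O(\varepsilon^3),$$

uniformly in $k$ and $x\in X$.

For each $k\le\log_2(1/\varepsilon)$ with $c_k\ne0$, use $n_k=\lceil|c_k|/\varepsilon^2\rceil$ gadgets with $J=c_k/(\varepsilon n_k)$. The total number of gadgets is $O(\varepsilon^{-2})$. Their errors sum to $O(\varepsilon)$, and the omitted tail of the series is also $O(\varepsilon)$. The root therefore has log-odds $z_v+O(\varepsilon)$ throughout $X$. ∎
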